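# Task Diversity Does Not Make Deep Representations Efficiently Learnable

Claude

*Autonomous unpublished manuscript*

## Abstract

When tasks share a linear representation, task diversity is enough to learn that representation in polynomial time. The statistical part of this theory extends to neural networks. We show, under the learning with errors assumption, that the computational part does not. Our setting favors the learner: every neuron of a network of size $N$ and depth $L$ is a training task of its own, all tasks have the same covariate distribution, and the test task is one of the training tasks. Polynomially many samples then suffice statistically, yet every efficient algorithm needs $N^{\Omega(L)}$ samples to beat a constant predictor. Layerwise training takes time $N^{O(L)}$, so the exponent is tight up to a constant. The lower bound holds for threshold networks with standard Gaussian covariates and noiseless labels. With pseudorandom covariates, it also holds for ReLU networks with polynomially bounded weights, constant margins and no exploding gradients. The threshold networks become learnable in polynomial time if the tasks label the same inputs.

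## 1 Introduction

Transfer learning usually trains a deep network on many tasks and then fits a linear predictor on its features for a new task. The standard model of this procedure is

$$y_i=\langle \alpha_{t(i)},h(x_i)\rangle+\epsilon_i. \tag{1}$$

Here $h:\mathbb R^d\to\mathbb R^r$ is a shared representation, $\alpha_1,\dots,\alpha_t$ are task vectors, and $t(i)$ is the task of the $i$th sample. The learner sees $n_1$ samples from the training tasks and $n_2$ from a test task.

Tripuraneni, Jin and Jordan (2021) observed that few efficient feature-learning algorithms provably generalize to new tasks. They gave one for linear $h$, under the condition that the tasks are *diverse*, meaning that the $\alpha_j$ span $\mathbb R^r$ in a well-conditioned way. Diversity also controls the sample complexity of learning neural representations (Du et al., 2021; Tripuraneni, Jordan and Jin, 2020), but those results assume an oracle for empirical risk minimization. Does diversity make deep representations learnable *efficiently*?

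If the tasks read only the last layer, the answer is no for a simple reason: the case $r=1$ is ordinary learning of a deep network. The question has content when the tasks cover all the features that the network computes. One can then hope to learn the first layer from its own tasks, use it to learn the second, and continue. For circuits of fan-in two, this plan succeeds in polynomial time at every depth (Rivest and Sloan, 1994). Our main result is that for neural networks no algorithm does.

**Theorem 1 (Informal).** *Assume that learning with errors (LWE) is subexponentially hard. There are constants $c,L_0>0$ such that, for $L_0\le L\le N^c$, the following holds for a family of threshold networks of size at most $N$ and depth at most $L$. Let $h$ list all the neurons, let $\alpha_j=e_j$ for $j\le r$, let $x\sim\mathcal N(0,I_d)$, and let the labels be noiseless. Any algorithm with running time at most $2^{N^c}$ and $n_1+n_2\le N^{cL}$ samples has*

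$$\mathbb E\big(\hat f(x_\star)-\langle\alpha_{t+1},h(x_\star)\rangle\big)^2\ge\tfrac14-o(1)$$

*on a test task for which the constant $1/2$ has error $1/4$.*

A formal statement is in Appendix A. With unlimited time, $\tilde O(N^3)$ samples suffice for the same problem. Our contributions are as follows.

- We prove the lower bound for threshold networks under Gaussian or uniform covariates (Section 4.1). It rules out polynomial time at any unbounded depth, and quasi-polynomial time at polynomial depth.
- We prove it for ReLU networks that are numerically stable (Section 4.2).
- We deduce that the deep hierarchical models of Daniely (2026) cannot be learned efficiently from one random positive label per example. Learning from one positive label is left open in that work.
- We give upper bounds of $N^{O(L)}$, which show that the exponent has the right order (Section 3).

### 1.1 Related Work

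The statistical theory of shared representations goes back to Baxter (2000) and Maurer et al. (2016). For linear representations, the guarantees of Tripuraneni, Jin and Jordan (2021) were sharpened by Thekumparampil et al. (2021), Niu et al. (2024) and Cai et al. (2026). Collins et al. (2024) efficiently recover a shared subspace from nonlinear tasks. Bairaktari et al. (2023) prove a computational separation between multi-task and attribute-efficient learning of sparse concepts.

Intermediate supervision is known to remove the computational cost of depth in two settings. Rivest and Sloan (1994) use a separate sample for each gate, as we do. Their algorithm keeps every consistent candidate for a gate and abstains where the candidates disagree, which relies on there being few candidates. Malach (2024), Joshi et al. (2025) and Daniely (2026) allow wide gates, but each example carries all of its intermediate labels. We show that wide gates and separate samples cannot be allowed together.

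Hardness results for neural networks, such as those of Klivans and Sherstov (2009), Daniely and Vardi (2021) and Chen et al. (2022), reveal only the output to the learner. Joshi et al. (2026) obtain hardness when chains of thought come from several different reasoners. We know of no earlier lower bound for a single network in which every neuron is separately and correctly supervised.

Our proofs borrow several ideas. The use of parallel slabs to encode LWE appears in Bruna et al. (2021) and Tiegel (2023). Diakonikolas et al. (2022) average slab patterns with different spacings to prove hardness for halfspaces with Massart noise, and our basic gate is a discrete relative of their construction. We also use rounding to remove LWE noise (Banerjee et al., 2012) and masking to hide individual wires (Ishai et al., 2003). Massart noise and masks both require hidden randomness, which a deterministic network does not have. Our new step is a recursion in which the network creates this randomness on a growing fraction of its inputs, while no single neuron reveals it.

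## 2 Preliminaries

We write $\mathbf 1[\cdot]$ for an indicator, and $\tilde O$ hides logarithmic factors. A network has neurons $h_1,\dots,h_r$ arranged in $L$ layers, with

$$h_i(x)=\sigma(\langle w_i,z_i(x)\rangle).$$

The vector $z_i(x)$ lists the constant 1, the input, and the neurons in earlier layers. The network has size at most $N$ if $d+r+1\le N$. We consider two classes.

- A *threshold network* has $\sigma(\xi)=\mathbf 1[\xi>0]$ and arbitrary weights.
- A *Lipschitz network* has a nondecreasing, 1-Lipschitz activation with $|\sigma(0)|\le1$, such as the ReLU. Its inputs and activations lie in $[0,1]$ almost surely. For this class, size at most $N$ also requires $\|w_i\|_1\le N$ for every $i$.

**Assumption 1 (One Task per Neuron).** *In (1), $t=r$ and $\alpha_j=e_j$. The learner knows the activation and the layer of each neuron, and may choose the task of each sample adaptively. Each sample has a fresh covariate from a distribution common to all tasks. The noise is independent of the covariate, with mean zero and variance at most one.*

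The task diversity matrix is then $\frac1t\sum_j\alpha_j\alpha_j^\top=I_r/r$. Its condition number is 1, and its least eigenvalue is as large as unit task vectors allow. In our lower bounds the test task is a training task, so we count only $n=n_1+n_2\ge1$. The learner may output any predictor. Its running time $\tau\ge n$ includes one evaluation of that predictor.

The LWE problem (Regev, 2009) has a dimension $\lambda$, a modulus $q$, and a noise distribution on the integers in $[-\lambda^2,\lambda^2]$, for instance a truncated discrete Gaussian. A *key* $s$ is uniform on $\{0,1\}^\lambda\setminus\{0\}$. The goal is to distinguish independent samples $(a,\langle a,s\rangle+e \bmod q)$, with $a$ uniform on $\mathbb Z_q^\lambda$, from uniform pairs. Let $\mathrm{Adv}(\lambda,q,\tau)$ be the largest distinguishing advantage achievable in time $\tau$.

**Assumption 2 (Hardness of LWE).** *For some such choice of noise distributions:*

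*(a) (Polynomial hardness.) For all positive integers $A,B$, we have $\mathrm{Adv}(\lambda,\lambda^{4A},\lambda^B)\to0$ as $\lambda\to\infty$ through powers of two.*

*(b) (Subexponential hardness.) For some $\gamma\in(0,1)$ and all large $\lambda$, we have $\mathrm{Adv}(\lambda,4^{\lceil\lambda^\gamma\rceil},2^{\lambda^\gamma})\le2^{-\lambda^\gamma}$.*

We use the two parts separately. Binary keys are a standard variant, related to LWE with uniform keys and to worst-case lattice problems by Brakerski et al. (2013).

We call $(\lambda,k,q)$ *admissible* if $k\ge1$, $\lambda\ge4$ is a power of two, $q$ is a power of four, and $\lambda^{4k}\le q\le4^\lambda$. In that case $k\le\lambda$ and $2^{-\lambda}\le q^{-1/2}\le\lambda^{-2k}$.

## 3 Meta-Train: Learning Deep Features Layer by Layer

We begin with the natural algorithm. Its analysis uses standard tools and provides the benchmark for our lower bounds.

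> **Algorithm 1: Layerwise Feature Learning**
>
> For $l=1,\dots,L$ and each neuron $i$ in layer $l$:
>
> 1. Form $\hat z_i$ by replacing the earlier neurons in $z_i$ with their estimates.
> 2. Draw fresh samples from task $i$ and fit $\hat w_i$ to the pairs $(\hat z_i(x),y)$. Use projected GLM-tron updates (Kakade et al., 2011) for a Lipschitz network, and linear programming for a threshold network.
> 3. Let $\hat h_i$ be $\sigma(\langle\hat w_i,\hat z_i\rangle)$, clipped to $[0,1]$.

**Theorem 2.** *Under Assumption 1, Algorithm 1 runs in time $\mathrm{poly}(N,n_1)$ and has the following guarantees for every covariate distribution.*

*(i) For a Lipschitz network, with $n_1/r$ samples per task,*
$$\mathbb E\|\hat h(x)-h(x)\|^2\le 13N^{2L+2}/\sqrt{n_1}.$$

*(ii) For a threshold network with noiseless labels and inputs of at most $N$ bits per coordinate, $n_1\le N^{6L+1}$ samples give $\mathbb P_x[\hat h(x)\ne h(x)]\le1/N$ with probability at least $0.9$, for large $N$.*

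We make three remarks.

- These bounds give transfer. For any unit vector $\alpha_{t+1}$, the bias from using $\hat h$ in place of $h$ is at most $\mathbb E\|\hat h-h\|^2$.
- The exponential dependence on $L$ is not statistical. Threshold networks of size $N$ induce $n_1^{O(N^2)}$ labelings of $n_1$ examples (Baum and Haussler, 1989). With uniformly sampled tasks and noiseless labels, any consistent network therefore has $\mathbb E\|\hat h-h\|^2\le\tilde O(N^3/n_1)$.
- The dependence also disappears if all tasks label the same inputs. Each threshold neuron can then be fitted by linear programming to its true inputs, and the error probabilities add.

Algorithm 1 is slow because each neuron is trained on slightly wrong inputs, which multiplies the error by a polynomial factor in each layer. One might expect a better algorithm to prevent this, perhaps by using later tasks to correct earlier layers. The next section shows that no efficient algorithm can.

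## 4 Lower Bounds for Efficient Feature Learning

Both constructions have $k$ stages, and stage $j$ uses a key $s_j$. The keys determine some of the weights. Everything else about the construction may be given to the learner. Expectations are over independent uniform keys, the data, the learner and the test point. Throughout, $C$ is a sufficiently large universal integer.

### 4.1 Threshold Networks with Gaussian Covariates

**Theorem 3.** *For admissible $(\lambda,k,q)$ there is a family of threshold networks of size at most $\lambda^C$ and depth at most $Ck$, with a neuron $h_\star$ of mean $1/2$, such that the following holds. Under Assumption 1, with uniform covariates on $\{0,1\}^d$ and noiseless labels, every learner with $n$ samples and time $\tau$ has*

$$\mathbb E\big(\hat f(x_\star)-h_\star(x_\star)\big)^2\ge\frac14-n\lambda^{C-k}-k\,\mathrm{Adv}(\lambda,q,\lambda^C\tau). \tag{2}$$

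*The same statement holds with covariates $\mathcal N(0,I_d)$.*

The theorem has the following further consequences.

- It bounds the number of samples. Below about $\lambda^{k-C}$ samples, extra computation does not help until it suffices to break LWE.
- The proof simulates the data of *all* the tasks without the keys. Thus the entire training set is computationally uninformative.
- Independent label noise can be added by the reduction, so the bound also holds with Gaussian noise.
- With binary responses, no other choice of tasks helps. If $\|\alpha\|_1\le1$ and $\alpha$ is chosen without the keys, a response in $\{\pm1\}$ with conditional mean $\langle\alpha,h(x)\rangle$ can be generated from one sample of neuron $i$, chosen with probability $|\alpha_i|$.

We now describe the proof. A key turns a block of the input into a hidden integer $T$, obtained by rounding a linear function. Under LWE, the residue $T\bmod m$ is pseudorandom for any $m$ in a large range, even if $m$ changes between samples. Given the pairwise products of the input bits, one neuron can test whether $T=c$. The event $T\equiv0\pmod D$ is a union of such tests, and it is pseudorandom. The individual tests are not pseudorandom, however, and each of them is a training task.

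To hide a test, draw $m$ from a large set $\mathcal S$ of moduli and consider the label $\mathbf 1[T\equiv c \bmod m]$, without revealing $m$. This label is pseudorandom. Given the input, it equals 1 with certainty when $T=c$, and with probability $0$ or $1/|\mathcal S|$ otherwise. Suppose that earlier layers already compute a pseudorandom event of probability $1/|\mathcal S|$. A neuron can test $T=c$ outside this event, and on the event it can fire at exactly the values of $T$ needed to reproduce the hidden-modulus label. Its task then looks like noise, although it almost always performs the intended test.

Many neurons can share the same rare event. Their union gives a new pseudorandom event that is $\lambda$ times more likely, and this event protects the next stage. The first stage needs an event of probability about $\lambda^{-k}$. We omit it, and a learner with far fewer than $\lambda^k$ samples cannot notice. After $k$ stages the network computes an unbiased pseudorandom bit.

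### 4.2 Stable ReLU Networks

The networks of Theorem 3 use weights of high precision. Our second construction shows that precision is not the source of the hardness.

**Theorem 4.** *For admissible $(\lambda,k,q)$ there is a family of Lipschitz networks with ReLU activation, of size at most $N=\lambda^C$ and depth $6k$, each paired with a covariate distribution on $\{0,1\}^d$, with these properties.*

1. *Every pre-activation is almost surely at most $-1/2$ or in $[1-4/q,1]$.*
2. *Perturbing every pre-activation by at most $\xi\le N^{-7}$ changes every activation by at most $N^6\xi$.*
3. *Under Assumption 1 with standard Gaussian noise, (2) holds for a Boolean neuron $h_\star$ of mean $1/2$.*

*With the same weights and threshold activations, every pre-activation has absolute value at least $1/2$, and (2) holds with noiseless labels.*

Again we make some remarks.

- With noisy labels, one can obtain a lower bound cheaply by shrinking a hard network until the noise hides it and then amplifying its output. Such a network has tiny activations and huge gradients. Properties 1 and 2 exclude this.
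- The covariate distribution now depends on the keys. The proof shows that it is computationally indistinguishable from uniform.
- Take as labels the input bits, the threshold neurons, and their complements. These form a hierarchy in the sense of Daniely (2026), with degree one and polynomially bounded coefficients. Exactly half the labels are positive, so revealing a uniformly random positive label amounts to revealing the value of one random neuron or input bit. His polynomial-time guarantee therefore cannot extend to this form of supervision.

## 5 Conclusions

Task diversity gives both statistical and computational efficiency for linear representations. For deep representations it gives only the first. Even with one task per neuron, efficient learners need $N^{\Theta(L)}$ samples in the worst case. For threshold networks this cost vanishes when the tasks label the same inputs, so the overlap between datasets is a computational resource that the task diversity matrix does not measure.

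Our lower bounds are conditional on LWE and concern specially constructed weights. They do not cover inputs labeled by a few tasks at once, generic dense task vectors with independent additive noise, or stable ReLU networks under exactly Gaussian covariates.

# Appendices

## A Proofs for Section 1

**Theorem 5 (Formal statement of Theorem 1).** *There are constants $c,L_0>0$ such that the following holds in each setting of Theorems 3 and 4, for networks of size at most $N$ and depth at most $L$. As $N\to\infty$, a learner with at most $N^{cL}$ samples has expected error at least $1/4-o(1)$ on $h_\star$, provided that either*

*(a) Assumption 2(a) holds, $L\ge L_0$ is fixed, and the learner runs in polynomial time; or*

*(b) Assumption 2(b) holds, $L_0\le L\le N^c$, and the learner runs in time $2^{N^c}$. Here $c$ may depend on $\gamma$.*

*Proof.* Let $\lambda$ be the largest power of two with $\lambda^C\le N$, so that $\lambda\ge N^{1/(2C)}$ for large $N$. Take $k=\lfloor L/C\rfloor$ and $L_0=2C(C+1)$. Then $k-C\ge L/(2C)$. For $c\le1/(8C^2)$ this gives $n\lambda^{C-k}\le N^{-L/(8C^2)}=o(1)$.

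It remains to bound the last term of (2). In case (a), take $q=\lambda^{4k}$. In case (b), take $q=4^{\lceil\lambda^\gamma\rceil}$ and $c\le\gamma/(4C)$. Then $k\le N^c\le\lambda^{\gamma/2}$, so $\lambda^{4k}\le q$ and $\lambda^C\tau\le2^{\lambda^\gamma}$ for large $N$. In both cases the parameters are admissible and the last term is $o(1)$. ∎

## B Proofs for Section 3

*Proof of Theorem 2(i).* Fix a neuron with weights $w$ and condition on the earlier estimates. Let $m=n_1/r$. Starting from $v=0$, take $m$ steps against the direction
$$g=(\sigma(\langle v,\hat z\rangle)-y)\,\hat z,$$
with step size $N/\sqrt{10N^3m}$, projecting onto $\{\|v\|_1\le N\}$ after each step. Let $\hat w$ be a uniformly random one of the $m$ points at which $g$ was evaluated, and put $\Delta=\sigma(\langle\hat w,\hat z\rangle)-\sigma(\langle w,z\rangle)$.

We have $\|w\|_2\le N$ and $\mathbb E\|g\|^2\le N((N+2)^2+1)\le10N^3$. Telescoping $\|v-w\|_2^2$ therefore gives
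$$\mathbb E\big[\Delta\,\langle\hat w-w,\hat z\rangle\big]\le\eta:=N\sqrt{10N^3/m}\le\sqrt{10}\,N^3/\sqrt{n_1}.$$
Since $\sigma$ is nondecreasing and 1-Lipschitz, $\Delta\,(\langle\hat w,\hat z\rangle-\langle w,z\rangle)\ge\Delta^2$. Hence
$$\Delta\langle\hat w-w,\hat z\rangle\ge\Delta^2+\Delta\langle w,z-\hat z\rangle\ge\tfrac12\Delta^2-\tfrac12\langle w,z-\hat z\rangle^2.$$

Let $\varepsilon_l$ be the largest expected squared error among neurons in the first $l$ layers, with $\varepsilon_0=0$. Clipping does not increase the error, so Minkowski's inequality gives $\varepsilon_l\le N^2\varepsilon_{l-1}+2\eta$. Thus $\varepsilon_L\le4\eta N^{2L-2}$. Summing over the neurons proves the claim. ∎

*Proof of Theorem 2(ii).* Use $m_l=N^{6(L-l+1)}$ samples for each neuron in layer $l$. By the VC bound (Blumer et al., 1989), the following holds for all neurons with probability at least $0.95$: every halfspace consistent with the *true* pairs $(z_i(x),h_i(x))$ in the neuron's sample has error $O(N\log m_1/m_l)$ on true inputs.

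Suppose that the fitted halfspaces in layers $1,\dots,l$ satisfy this bound. At any input, the first incorrect neuron receives correct inputs. The probability of any error in these layers is thus $O(N^2\log m_1/m_l)$. So, except with probability $O(N^3\log m_1/N^6)$, all the training examples for layer $l+1$ have $\hat z_i=z_i$, and linear programming returns halfspaces consistent with the true pairs.

Since $L\le N$ and $\log m_1\le6N\log N$, these failure probabilities sum to $o(1)$. The final error is $O(N^2\log m_1/N^6)\le1/N$. ∎

## C Proofs for Section 4

Fix admissible parameters. Here "efficient" means computable in time $\lambda^{O(1)}$, and distance means total variation distance. Random choices with efficiently computable probabilities can be implemented to distance $2^{-\lambda}$, and we absorb this error in the bounds below.

### C.1 Hidden Integers with Pseudorandom Residues

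Let $s$ be a key and let $M\le8\lambda^{k+2}$ be a power of two. Draw a $\lambda\times\lambda$ array $X$ with independent uniform entries in $\{0,\dots,Mq-1\}$, and put
$$W=\sum_{i}s_i\sum_{l}X_{il}.$$
We define two kinds of input block, each with a hidden integer $T$.

- A *bare block* consists of the binary digits of $X$. Its hidden integer is $T=\lfloor W/q\rfloor$.
- For a *hinted block*, also draw $\eta$ uniformly from $\{0,\dots,\sqrt q-1\}$ and write $W+\eta=qT+Y$ with $0\le Y<q$. The block consists of the binary digits of $X$ and $Y$.

A bare block is a uniform bit string. For a hinted block, $\ell=(W-Y)/q$ is a linear function of the bits with coefficient $\ell_1$-norm at most $\lambda^2M+1$, and
$$|\ell-T|<q^{-1/2}. \tag{3}$$
In both cases the block and the key determine $T$, and $0\le T\le\lambda^2M$.

If $D$ divides $M$, then $T\bmod D$ is exactly uniform. Indeed, some entry of $X$ has coefficient 1 in $W$, and that entry is uniform modulo $Dq$.

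**Lemma 1.** *For either kind of block, there is an efficient randomized map that takes $m\in\{1,\dots,M\}$ and a pair $(a,b)$, and returns a bit string $x$ and a residue $\rho\in\{0,\dots,m-1\}$. It has these properties, with $\zeta=18\lambda^{4-k}$.*

*(i) If $(a,b)$ is an LWE sample with a fixed key $s$, then $(x,\rho)$ is within distance $\zeta$ of a block with key $s$ paired with $T\bmod m$.*

*(ii) If $(a,b)$ is uniform, then $(x,\rho)$ is within distance $\zeta$ of uniform.*

*Proof.* Represent $\mathbb Z_q$ by $\{0,\dots,q-1\}$. Draw $\iota$ uniformly from $\{0,\dots,m-1\}^\lambda$, so that $ma+\iota$ is uniform modulo $mq$.

Draw a uniform array $X$. Call an entry *good* if it is less than $mq\lfloor M/m\rfloor$. Each entry is good with probability at least $1/2$. In each row $i$ that has a good entry, take the first one. Keep its quotient on division by $mq$, and reset its remainder so that
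$$\sum_lX_{il}\equiv ma_i+\iota_i\pmod{mq}.$$
Conditionally on the selected positions, their quotients and all other entries, the selected remainders are independent and uniform both before and after this change. Thus $X$ remains uniform.

Draw $\eta$ as for a hinted block and set $V=(mb+\eta)\bmod mq$. Return the digits of $X$, the hint $V\bmod q$ if one is required, and $\rho=\lfloor V/q\rfloor$.

For (i), every row has a good entry except with probability $\lambda2^{-\lambda}$. In that case
$$V\equiv W+\eta+(me-\langle s,\iota\rangle)\pmod{mq}.$$
The last term is independent of $\eta$ and has absolute value at most $2M\lambda^2$. Deleting it changes the joint law of $(X,V)$ by at most $2M\lambda^2/\sqrt q$. After the deletion, the output is a hinted block with its residue.

For a bare block, we use in addition that $W\bmod q$ is uniform, so $\lfloor(W+\eta)/q\rfloor\ne\lfloor W/q\rfloor$ with probability at most $q^{-1/2}$. By admissibility, the three errors sum to at most $\zeta$.

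For (ii), $V$ is independent of $X$. Its quotient on division by $m$ is uniform and independent of its remainder $\eta\bmod m$. That remainder is within distance $m/\sqrt q\le\zeta$ of uniform. ∎

### C.2 Simulating All Tasks

Both constructions use the following *ideal experiment*. It is specified by powers of two $D_0,\dots,D_k$ and $M_1,\dots,M_k$, with $D_j\le M_j\le8\lambda^{k+2}$ for $j\ge1$, and by an efficiently samplable variable $J\in\{0,\dots,k+1\}$. We require that either $J=0$ always, or every $D_j$ equals $4\lambda^2$.

The keys $s_1,\dots,s_k$ are drawn once. Each sample is then generated as follows.

1. Draw $J$. Let $\omega_0$ be uniform on $\{0,\dots,D_0-1\}$ if $J=0$, and let $\omega_0=0$ otherwise.
2. Independently for $j=1,\dots,k$, draw a block $x^{(j)}$ with key $s_j$ and parameter $M_j$. Write $T_j$ for its hidden integer and $\omega_j=T_j\bmod D_j$. If $j<J$, condition this block on $\omega_j=0$.

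The covariate is $x=(x^{(1)},\dots,x^{(k)})$. In the ideal experiment the network also receives $\omega_0$, which the learner does not see. The actual networks will replace $\omega_0$ by a constant.

**Definition.** A Boolean neuron is *plain* if its value can be computed efficiently from $(\omega_0,\dots,\omega_k,x)$ without the keys. It is *covered at stage $j$* if the following three conditions hold.

- Its value can be computed efficiently from $(\omega_0,\dots,\omega_{j-1},x^{(j)},s_j)$.
- It vanishes when $J>j$.
- There are $\theta\in[0,1]$, an integer $c$, and an interval of integers $\mathcal S\subseteq[1,M_j]$, all efficiently computable without the keys, such that its value $G$ satisfies

$$\mathbb P\big[G=1\mid J\le j,\ x^{(j)},\dots,x^{(k)}\big]=\frac{\theta}{|\mathcal S|}\sum_{m\in\mathcal S}\mathbf 1[T_j\equiv c \bmod m]. \tag{4}$$

The probability in (4) is for fixed keys and averages over the earlier blocks.

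**Lemma 2.** *Suppose that each neuron is designated either plain or covered. Then there is an oracle that uses no keys, and whose covariate is uniform and independent of $(\omega_0,\dots,\omega_k)$, with the following property. An algorithm with $n$ samples and time $\tau$ distinguishes it from the ideal experiment with advantage at most*
$$k\,\mathrm{Adv}(\lambda,q,\lambda^{O(1)}\tau)+n\lambda^{O(1)-k}.$$
*This oracle preserves the law of $(\omega_0,\dots,\omega_k)$ and labels plain neurons by their defining functions.*

*Proof.* Define oracles $\mathcal H_0,\dots,\mathcal H_k$. The oracle $\mathcal H_i$ draws $J$, $\omega_0$ and the blocks $j>i$ as in the ideal experiment. For $1\le j\le i$, it lets $x^{(j)}$ be an independent uniform string and draws $\omega_j$ separately: uniformly if $J\le j$, and equal to zero otherwise. It labels the requested neuron as follows.

- A plain neuron, or a neuron covered at a stage $j>i$, is evaluated by its defining function.
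- A neuron covered at a stage $j\le i$ receives $\mathbf 1[J\le j]$ times an independent Bernoulli variable of mean $\theta|\mathcal S|^{-1}\sum_{m\in\mathcal S}1/m$.

Then $\mathcal H_0$ is the ideal experiment, and $\mathcal H_k$ is the claimed oracle. The residue $\omega_j$ of an unconditioned block is exactly uniform. Therefore $(J,\omega_0,\dots,\omega_k,x^{(i+1)},\dots,x^{(k)})$ has the same law in $\mathcal H_i$ as in $\mathcal H_0$.

Fix $i\ge1$. We build a simulator that turns LWE samples with key $s_i$ into $\mathcal H_{i-1}$, and uniform pairs into $\mathcal H_i$. It draws $s_{i+1},\dots,s_k$ itself. On each request it draws $J$, $\omega_0$ and all the pairs $(x^{(j)},\omega_j)$ with $j\ne i$, by the rules common to the two oracles. There are then two cases.

*Case 1: the requested neuron is covered at stage $i$, and $J\le i$.* Draw $m$ uniformly from the neuron's set $\mathcal S$, and apply Lemma 1 to obtain $(x^{(i)},\rho)$. Return the label $\mathbf 1[\rho\equiv c\bmod m]$ times an independent Bernoulli variable of mean $\theta$.

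In $\mathcal H_{i-1}$, the strings $x^{(1)},\dots,x^{(i-1)}$ are independent of this neuron's label and of the later blocks. So (4) gives the conditional law of the label given $J\le i$ and the entire covariate. By Lemma 1(i), LWE samples reproduce $\mathcal H_{i-1}$ to distance $\zeta$. By Lemma 1(ii), uniform pairs reproduce $\mathcal H_i$ to distance $\zeta$.

*Case 2: all other requests and values of $J$.* Apply Lemma 1 with $m=D_i$ to obtain $(x^{(i)},\omega_i)$. If $J>i$, repeat until $\omega_i=0$, stopping after $4\lambda^3$ attempts. This repetition occurs only when $D_i=4\lambda^2$.

The two oracles now use the same rule for the label, and the rule does not need $s_i$. In particular, a neuron covered at stage $i$ has label zero, since $J>i$. A neuron covered at a later stage needs only the residues, its own block and its own key. The error in this case is at most $4\lambda^3\zeta+e^{-\lambda}$.

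Summing over the requests, the advantage in distinguishing $\mathcal H_{i-1}$ from $\mathcal H_i$ is at most
$$\mathrm{Adv}(\lambda,q,\lambda^{O(1)}\tau)+2n(4\lambda^3\zeta+e^{-\lambda}).$$
Summing over $i\le k\le\lambda$ completes the proof. ∎

**Lemma 3.** *Suppose in addition that $h_\star$ is a plain neuron that depends only on $(\omega_0,\dots,\omega_k)$ and has mean $1/2$ in the ideal experiment. Suppose also that each actual sample is within distance $\lambda^{O(1)-k}$ of an ideal sample. Then (2) holds.*

*Proof.* Run the learner and clip its predictor to $[0,1]$. Request one further noiseless sample $(x_\star,y_\star)$ of $h_\star$, and accept with probability $(\hat f(x_\star)-y_\star)^2$.

With actual data, the acceptance probability is at most the learner's expected error. Under $\mathcal H_k$, the label $y_\star$ is a fair bit independent of $x_\star$ and the training data, so the acceptance probability is at least $1/4$. Apply Lemma 2 with $n+1$ samples. ∎

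### C.3 Proof of Theorem 3

Use bare blocks and $J=0$, so the covariate is uniform. Set
$$D_j=2\lambda^{k-j},\qquad M_j=2\lambda^2D_{j-1},\qquad \mathcal S_j=\{M_j-D_{j-1}+1,\dots,M_j\}.$$

We first note that *a nonzero integer of absolute value at most $\lambda^2M_j$ has at most one divisor in $\mathcal S_j$*. Otherwise its absolute value equals $zm=z'm'$ with $m,m'\in\mathcal S_j$ and $1\le z<z'$. Since $m'>M_j/2$, we have $z'<2\lambda^2$. This gives the contradiction
$$z'm'>z'M_j-z'D_{j-1}>(z'-1)M_j\ge zm.$$

Stage $j$ receives the bits
$$u=\mathbf 1[\omega_{j-1}=0],\qquad v=\mathbf 1[\omega_{j-1}=1],$$
and computes $o_b=\mathbf 1[\omega_j=b]$ for $b\in\{0,1\}$. Each of $u,v$ has mean $1/D_{j-1}$, and the pair is independent of blocks $j,\dots,k$. Write $T=T_j$, and let $\mathcal C$ be the set of integers $c\in[0,\lambda^2M_j]$ with $c\bmod D_j\in\{0,1\}$. Then $|\mathcal C|\le4\lambda^5+2$. The stage has three parts.

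**Masked computation.** For $c\in\mathcal C$, define
$$f_c=\mathbf 1[\text{some }m\in\mathcal S_j\text{ divides }T-c].$$
Equivalently, $f_c=1$ if $T=c$, or if $(T-c)/z\in\mathcal S_j$ for some integer $z$ with $0<|z|<2\lambda^2$.

Comparison, iterated addition and division of binary integers have threshold circuits of constant depth and polynomial size (Hesse et al., 2002). All the integers here have $O(\lambda)$ bits. So a threshold circuit of constant depth and size $\lambda^{O(1)}$ computes $o_0$, $o_1$ and all the $f_c$ from $x^{(j)}$. We treat the bits of $s_j$ as fixed inputs and absorb them into the biases.

The network does not contain the gates of this circuit. For each gate or input bit $g$, it contains
$$\tilde g=ug+v(1-g).$$
For an input bit, $\tilde g$ is an OR of two ANDs, and all three neurons are plain. For a gate, write $2g-1=\mathrm{sign}(w_0+\sum_iw_i(2g_i-1))$, where the argument is never zero. Since $2\tilde g_i-u-v=(u-v)(2g_i-1)$, we have
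$$\tilde g=\mathbf 1\Big[w_0(u-v)+\sum_iw_i(2\tilde g_i-u-v)>0\Big].$$
Thus $\tilde g$ is a single threshold neuron. Given blocks $j,\dots,k$, it equals 1 with probability $1/D_{j-1}$, whatever the value of $g$. It is therefore covered, with $\theta=1/D_{j-1}$ and $\mathcal S=\{1\}$.

**Covered equality tests.** Add the plain neurons $(1-u)\phi$, for every monomial $\phi$ of degree at most two in the bits of $x^{(j)}$. For $c\in\mathcal C$, the quadratic polynomial
$$P_c=(2W-2cq+1)\big(2(c+1)q-1-2W\big)$$
is at least 1 if $T=c$, and at most $-1$ otherwise. The product $(1-u)P_c$ is linear in the neurons just added. Define
$$G_c=\mathbf 1\big[2(1-u)P_c+\tilde f_c-\tfrac12>0\big].$$
Then $G_c=\mathbf 1[T=c]$ when $u=0$, and $G_c=f_c$ when $u=1$.

Condition on blocks $j,\dots,k$. If $T=c$, then $G_c=1$. If $T\ne c$, then $G_c=1$ with probability $f_c/D_{j-1}$. By uniqueness of the divisor and $|\mathcal S_j|=D_{j-1}$, in both cases this probability equals
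$$\frac1{|\mathcal S_j|}\sum_{m\in\mathcal S_j}\mathbf 1[T\equiv c\bmod m].$$
So $G_c$ is covered with $\theta=1$.

**Outputs.** For $b\in\{0,1\}$, add the two threshold neurons
$$\neg u\wedge\bigvee_{c\in\mathcal C,\ c\equiv b\ (\mathrm{mod}\ D_j)}G_c=(1-u)\,o_b,\qquad u\wedge\tilde o_b=u\,o_b,$$
and their OR, which equals $o_b$. All three are plain.

Each stage has constant depth and size $\lambda^{O(1)}$, and every neuron is plain or covered. Let $h_\star=\mathbf 1[\omega_k=0]$. It has mean $1/2$ because $D_k=2$.

In the actual network, fix $u=v=0$ in the first stage. This leaves $h_\star$ unchanged, and an actual sample differs from an ideal one with probability at most $2/D_0=\lambda^{-k}$. Lemma 3 gives (2).

For Gaussian covariates, add a first layer that computes the signs of the coordinates. A sample with uniform bits is converted into a Gaussian sample by attaching independent half-normal magnitudes. The labels of the added neurons are the bits themselves. Hence (2) holds in this setting as well. ∎

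### C.4 Proof of Theorem 4

Here we use hinted blocks. The rare events now come from the law of $J$, which lets all the moduli be polynomially bounded. For every $j$, set
$$D_j=D=4\lambda^2,\qquad Q=\lambda D,\qquad M_j=M=2Q,\qquad \mathcal S=\{Q+1,\dots,2Q\}.$$

**The hidden state.** Let $p_{-1}=0$ and $p_j=\lambda^{j-k}/(2(D-1))$ for $0\le j\le k$. Define the law of $J$ by
$$\pi_j:=\mathbb P[J\le j]=Dp_j+(D-1)p_{j-1},\qquad 0\le j\le k.$$
These numbers increase, and $\pi_k=\frac{D}{2(D-1)}+\frac1{2\lambda}<1$. Put
$$U_0=\omega_0,\qquad U_j=\omega_j\,\mathbf 1[U_{j-1}=0].$$
We claim that
$$\mathbb P[U_j=i]=p_j\quad(j\ge0,\ i\ne0),\qquad \mathbb P[J\le j,\ U_{j-1}=0]=Dp_j=Qp_{j-1}\quad(j\ge1). \tag{5}$$

For $j=0$, we have $\mathbb P[U_0=i]=\pi_0/D=p_0$. For $j\ge1$, the event $U_{j-1}\ne0$ implies $J\le j-1$. By induction, the second probability in (5) is therefore $\pi_j-(D-1)p_{j-1}=Dp_j$. Given $J\le j$, blocks $j,\dots,k$ are independent of $U_{j-1}$, and $\omega_j$ is uniform. Dividing by $D$ gives the first identity.

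**The network.** We first take $\sigma$ to be the threshold activation, and write $\Gamma(\xi)=\sigma(2\xi-1)$. Stage $j$ receives the bits $u_i=\mathbf 1[U_{j-1}=i]$ for $0\le i<D$. Write $T=T_j$ and $U=U_{j-1}$.

For an integer $c$, let $\delta_c=1-(\ell-c)^2$, where $\ell$ is the linear function of block $j$ in (3). Then
$$\delta_c\in[1-1/q,\,1]\ \text{ if }T=c,\qquad \delta_c\le2q^{-1/2}\le\tfrac14\ \text{ if }T\ne c. \tag{6}$$
For $1\le i<D$, put $z_i=i-2\lambda^2$. These are exactly the integers of absolute value less than $2\lambda^2$. Let $\mathcal C$ be the set of integers in $[0,\lambda^2M]$ that are not divisible by $D$. The stage has six layers.

*Layer 1.* For every $i$ and every two bits $x_a,x_b$ of block $j$, allowing $a=b$, compute
$$u_ix_ax_b=\Gamma(u_i+x_a+x_b-2).$$
These neurons are plain. Each product $u_i\delta_c$ is now a linear function of available neurons.

*Layer 2.* For $c\in\mathcal C$ and $m\in\mathcal S$, compute
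$$E_{c,m}=\Gamma\Big(\sum_{i\ge1}u_i\,\delta_{c+z_im}\Big)=\mathbf 1[U\ne0,\ T=c+z_Um].$$
Since $|T-c|/m<2\lambda^2$, exactly one $i$ satisfies $T=c+z_im$ if $m$ divides $T-c$, and none does otherwise. By (5), this neuron satisfies (4) with the set $\{m\}$ and $\theta=p_{j-1}/\pi_j$. It vanishes when $J>j$, since then $U=0$. So it is covered.

*Layer 3.* For $c\in\mathcal C$, compute
$$G_c=\Gamma\Big(u_0\delta_c+\sum_{m\in\mathcal S}E_{c,m}-Q\,u_{2\lambda^2}\Big).$$
If $U=0$, then $G_c=\mathbf 1[T=c]$. If $U=2\lambda^2$, so that $z_U=0$, then $G_c=0$. For every other $U$, at most one $E_{c,m}$ is nonzero, and $G_c=\sum_mE_{c,m}$.

Condition on $J\le j$ and on blocks $j,\dots,k$. If $T=c$, then $G_c=1$ exactly when $U=0$, which has probability $Qp_{j-1}/\pi_j$ by (5). If $T\ne c$, each divisor of $T-c$ in $\mathcal S$ corresponds to a different value of $U$ and contributes $p_{j-1}/\pi_j$. In both cases the probability is
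$$\frac{p_{j-1}}{\pi_j}\sum_{m\in\mathcal S}\mathbf 1[T\equiv c\bmod m].$$
This is (4) with $\theta=Qp_{j-1}/\pi_j\le1$. If $J>j$, then $U=0$ and $D$ divides $T$, so $G_c=0$. Thus $G_c$ is covered.

*Layer 4.* For $1\le i<D$, compute the plain neuron
$$R_i=\Gamma\Big(u_0-\sum_{c\in\mathcal C,\ c\equiv i\ (\mathrm{mod}\ D)}G_c\Big)=\mathbf 1[U=0,\ \omega_j\ne i].$$
Note that $u_0-R_i=\mathbf 1[U_j=i]$.

*Layers 5 and 6.* Compute the plain neurons
$$\bar u_i=\Gamma(1-u_0+R_i)\quad(i\ge1),\qquad \bar u_0=\Gamma\Big(\sum_{i\ge1}(u_0-R_i)\Big),$$
followed by $u_i'=\Gamma(1-\bar u_i)=\mathbf 1[U_j=i]$ for $0\le i<D$. The bits $u_i'$ are passed to the next stage.

**Hardness.** Let $h_\star=\mathbf 1[U_k=0]$. By (5), its mean in the ideal experiment is $1/2$.

In the actual network we fix $U_0=0$. To keep the mean of $h_\star$ exactly $1/2$, we also adjust the law of $J$: we take $\mathbb P[J=0]=0$ and $\mathbb P[J\le1]=Dp_1$, and leave $\pi_j$ unchanged for $j\ge2$. Then $\mathbb P[U_1=i]=p_1$ for $i\ne0$, and the induction for (5) gives $\mathbb P[U_k\ne0]=1/2$.

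An actual sample can be obtained from an ideal one as follows. If $U_0=0$, replace $J$ by $\max(J,1)$, which changes neither the law of the blocks nor the value of any neuron. If $U_0\ne0$, redraw the sample with $J=2$. The second case has probability $(D-1)p_0=\lambda^{-k}/2$. Lemma 3 now gives (2) for the threshold network with noiseless labels.

**Size and margins.** We have $M=8\lambda^3$, and each block has $\lambda^{O(1)}$ bits. Every shift $c+z_im$ has absolute value at most $3\lambda^2M$, and $\ell$ has coefficient norm at most $\lambda^2M+1$. So the number of neurons and all the weight norms are $\lambda^{O(1)}$. By (6), every argument of $\Gamma$ is at most $1/4$ or lies in $[1-1/q,1]$. This gives the claimed margin for the threshold network.

**ReLU activations.** Now take $\sigma$ to be the ReLU, and suppose that a stage receives exact bits $u_i$. Layer 1 is then exact. By (6), an active neuron $E_{c,m}$ lies in $[1-2/q,1]$, and hence an active $G_c$ lies in $[1-4/q,1]$. Inactive neurons have pre-activation at most $-1/2$ and are exactly zero.

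When $R_i$ is active, all the $G_c$ in its sum are inactive, so $R_i=1$ exactly. When it is inactive, the argument of $\Gamma$ is at most $4/q$, so $R_i=0$. Layers 4 to 6 are therefore exact, and property 1 follows by induction on the stage.

Each ReLU neuron is thus within $4/q$ of its threshold counterpart. After adding standard Gaussian noise, the two labels are within distance $4/q$ of each other. The neuron $h_\star$ is the same in both networks, so property 3 follows from the bound for the threshold network.

**Stability.** Perturb every pre-activation by at most $\xi\le N^{-7}$, and suppose that the bits entering a stage are in error by at most $\xi$. The errors in layers 1 to 5 are then at most $(N+1)^5\xi\le N^6\xi\le1/N$.

If the unperturbed value of $\bar u_i$ is 0, its perturbed pre-activation is still negative. So $\bar u_i$ remains exactly 0, and $u_i'$ is in error by at most $\xi$. If the unperturbed value is 1, the perturbed pre-activation of $u_i'$ is at most $-1+2/N+\xi<0$, and $u_i'$ remains exactly 0. The bits leaving the stage are therefore again in error by at most $\xi$. Induction on the stage proves property 2. ∎
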